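# Adaptive estimation for a semiparametric mixture whose varying concentrations are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $M$ components is considered in which $K$ components are parametric, the others are unspecified, and the concentrations vary in an unknown way. Either a covariate related to the concentrations is observed, or at least two observations share each vector of concentrations. Under smoothness of the parametric part and explicit rank and identifiability conditions, the semiparametric information bound is found and a $\sqrt N$-consistent estimator attaining it is constructed. For normal components with parameters in a compact set, the minimax rate of estimation by a list of $M$ candidates is found for every group size $n\ge2$. This second result requires a lower bound on the Gram matrix of the concentrations and no condition on the remaining components.

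*Key words and phrases.* Mixture with varying concentrations, unknown concentrations, adaptive estimation, semiparametric efficiency, minimax rate.

## 1. Introduction

Suppose that a poll records a characteristic $\xi$ of voters in many districts, but not their votes. Each of $M$ electorates has its own distribution $F_m$ of $\xi$. A respondent from district $j$ is then drawn from
$$F_{p_j}:=p_j^1F_1+\dots+p_j^MF_M, \tag{1}$$
where $p_j^m$ is the local share of the $m$th electorate. Doronin [4] studies the case where $F_1,\dots,F_K$ depend on a Euclidean parameter $\vartheta$ and the other components are unspecified. His adaptive estimator of $\vartheta$ uses the exact values of the concentrations $p_j$.

In a poll these values are rarely available. Official counts describe the people who voted, and those may differ systematically from the people who answer. With wrong concentrations, the unspecified components no longer cancel from the estimating equations, which in general become biased.

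We show that in this model the concentrations need not be known. Their variation reveals the linear span of $F_1,\dots,F_M$, and the parametric components lie where this span meets the parametric family. Two results are proved.

1. Let there be $N$ independent and identically distributed districts. Assume that each provides either two or more respondents, or one respondent and a covariate that is related to $\xi$ only through the concentrations. The covariate may be a distorted report of the concentrations. Under the smoothness, rank and identifiability conditions of Section 3, we find the local asymptotic minimax bound for $\vartheta$ over all estimators and attain it (Theorems 3.4 and 3.5). The estimator does not use $M$. No smoothness or moment condition is imposed on the unspecified components or on the law of the concentrations.

2. Let the parametric components be normal, with means and covariances in a compact set. Let each district provide $n\ge2$ respondents, and let the Gram matrix of the concentrations be bounded below. Then a list of $M$ candidates approximates every normal component with error of order
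$$r_{n,N}:=(nN)^{-1/(2M)}+(n^2N)^{-1/(4M-2)}, \tag{2}$$
uniformly over all choices of the remaining components. The error is the squared distance between means plus the distance between covariances. For large $N$ and a sufficiently small bound on the Gram matrix, neither the length of the list nor, at this length, the rate can be improved, even if all the components are known to be normal (Theorems 4.2 and 4.3).

Section 2 describes the model and earlier work. The two results are proved in Sections 3 and 4.

## 2. The model and a survey of previous results

The sample consists of $N$ independent groups. Group $j$ has an unobserved vector $p_j$ in the probability simplex $\Delta\subset\mathbb R^M$. Given $p_j$, its observations $\xi_{j1},\dots,\xi_{jn}\in\mathfrak X$ are independent with distribution (1). The Gram matrix is $\Gamma_N:=N^{-1}\sum_jp_jp_j^T$. Matrices are compared in the Loewner order, and $\mathbb I$ is the identity matrix. The letters $c,C$ in inequalities denote positive constants that may change from line to line.

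Some structure in the concentrations is indispensable.

**Example 2.1.** Let $K=1$, $M=2$ and $F_1=\mathcal N(t,1)$ with $|t|\le1/2$. Then $F_2:=2\mathcal N(0,2)-F_1$ is a probability measure. If $p_j^1\equiv1/2$, the sample is drawn from $\mathcal N(0,2)$ for all $t$ and $n$. The same is true if $n=1$ and the $p_j^1$ are independent and uniform on $[0,1]$. Thus the concentrations must vary, and something in the data must reveal the variation.

For known concentrations, adaptive estimating equations are developed in [4, 16], and efficient estimators of distribution functions in [15]. For constant unknown concentrations, identification rests on symmetry [1] or on independence of coordinates [8]. An efficient estimator in the latter setting is given in [7].

If unknown concentrations depend on a covariate and all the components are unspecified, the model is only partially identified [11]. Identification is restored by tail restrictions [12] or by anchor conditions of the kind used in topic models; see [5]. If each group comes entirely from one component, groups of size $2M-1$ suffice and are needed in general [21]. The approach closest to ours is that of Kanamori, Hirose and Yamamoto [14]. They search the affine span of finitely many observed mixtures for distributions with an independent pair of coordinates. We use a parametric family instead, allow groups of bounded size, and obtain optimal estimators.

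Fully parametric mixtures are studied in [9, 10] without groups and in [17] with groups. In particular, Nguyen and Ho [17] obtain sharp separation-dependent rates when all the components are normal with identity covariance. Section 4 allows unknown covariances and arbitrary additional components, and assumes no separation. Lists of candidates are standard in robust estimation [3]. There the error does not vanish as the sample grows, for the reason seen in Example 2.1.

Several tools are borrowed. Scanning a parametric family against an estimated subspace is Schmidt's MUSIC method [18]. Regularized weighting of infinitely many estimating equations is due to Carrasco and Florens [2]. Lemma 4.1 uses the bound on zeros from [13] and the Bautin ideal argument (see [6]). Closely related questions for location-scale normal mixtures are treated in [9, 22, 23]. We prove the form that we need and claim no priority for its exponent.

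## 3. Adaptive estimation

In this section $n\ge1$ is fixed, and each group has an observed covariate $W_j\in\mathfrak W$, which may be constant. The $\sigma$-algebras of $\mathfrak X$ and $\mathfrak W$ are countably generated. The pairs $(W_j,p_j)$ are independent with an unknown common law $G$. Given $(W_j,p_j)$, the observations of the group are independent with distribution (1).

Let $F_k=F_k(\vartheta)$ for $k\le K$, where $\vartheta$ is an interior point of a compact set $\Theta\subset\mathbb R^d$. The full parameter is
$$\omega=(\vartheta,F_{K+1},\dots,F_M,G).$$
Its $\delta$-neighborhood $\mathfrak U_\delta$ is defined by the Euclidean distance for $\vartheta$ and by total variation for the measures.

Write $Z=(W,\xi_1,\dots,\xi_n)$ for one group and $\mathsf P$ for its law. Put
$$Y:=(W,\xi_2,\dots,\xi_n),\qquad \nu_m(\cdot):=\mathsf E\big[p^m\mathbb 1_{\{Y\in\cdot\}}\big],\qquad V:=\operatorname{span}(F_1,\dots,F_M).$$
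Identifying $Z$ with $(\xi_1,Y)$, we have
$$\mathsf P=\sum_{m=1}^MF_m\otimes\nu_m. \tag{3}$$

The following two conditions on the parametric families are assumed throughout the section.

**(a1)** The measures $F_k(t)$ have densities $f_k(\cdot;t)$ with respect to a $\sigma$-finite measure $\mu$. The maps $t\mapsto\sqrt{f_k(\cdot;t)}\in L_2(\mu)$ are continuous on $\Theta$ and differentiable at $\vartheta$.

**(a2)** Near $\vartheta$, the maps $t\mapsto F_k(t)$ have Lipschitz derivatives $\dot F_k(t)$ in total variation. We put $\dot F_k:=\dot F_k(\vartheta)$.

The next three conditions concern $\omega$.

**(b1)** The measures $F_1,\dots,F_M$ are linearly independent, and so are $\nu_1,\dots,\nu_M$.

**(b2)** The only $t\in\Theta$ such that $F_k(t)\in V$ for all $k\le K$ is $t=\vartheta$.

**(b3)** The only $e\in\mathbb R^d$ such that $e^T\dot F_k\in V$ for all $k\le K$ is $e=0$.

If $n\ge2$ and the $F_m$ are linearly independent, the second part of (b1) is equivalent to $\det\mathsf E[pp^T]\neq0$. This is seen by taking the marginal of $\nu_m$ on $\xi_2$, and it is the Gram condition of [4]. If $n=1$, it says that $\mathsf E[p\mid W]$ has a non-degenerate Gram matrix. When $W\in\Delta$ is a report of $p$, it suffices that $\det\mathsf E[Wp^T]\ne0$, however biased the report may be.

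**Example 3.1.** In Example 2.4 of [4], $F_k(t)=\mathcal N(m_k,\sigma^2)$ for $k=1,2$, where $t=(m_1,m_2,\sigma)$ and $\vartheta=(-3,2,2)$. The unspecified component is $\mathcal N(0,4)$. Distinct normal densities are linearly independent over the polynomials. Hence (b3) holds, and (b2) holds if $\Theta\subset\{m_1<0<m_2,\ \sigma>0\}$. With two respondents per district, the results below therefore apply to this example without any information about the values of the concentrations.

### 3.1. Estimating functions and the information matrix

Let $G_W$ be the law of $W$, and put
$$\bar F:=M^{-1}\sum_mF_m,\qquad \Lambda:=G_W\otimes\bar F^{\otimes n}.$$
Then $\mathsf P\le C\Lambda$. Denote by $\Psi$ the space of all $\phi(x,y)\in L_2(\Lambda)$ such that, almost everywhere,
$$\int\phi(x,\cdot)\,F_m(dx)=0\quad(m\le M),\qquad \int\phi(\cdot,y)\,\nu_m(dy)=0\quad(m>K). \tag{4}$$
The first condition removes the effect of the unknown concentrations, and the second removes that of the unknown components. Let $\bar\phi$ be the average of $\phi$ over the permutations of $\xi_1,\dots,\xi_n$, and put
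$$\mathsf d(\phi):=\sum_{k=1}^K\iint\phi(x,y)\,\dot F_k(dx)\,\nu_k(dy)\in\mathbb R^d.$$

Fix countable algebras $\{\mathfrak A_l\}$ and $\{\mathfrak B_l\}$ that generate the $\sigma$-algebras on the ranges of $\xi_1$ and $Y$. Finite linear combinations of their indicators will be called simple functions. A finite signed measure is determined by its values on such an algebra. So under (b1) there are simple functions $u_m(x)$ and $v_m(y)$ with
$$\int u_m\,dF_l=\int v_m\,d\nu_l=\mathbb 1_{\{l=m\}},\qquad l,m\le M.$$

**Lemma 3.2.** *Let* (b1) *hold. There is a finite symmetric matrix $I\ge0$ such that*
$$e^TIe=\sup_{\phi\in\Psi}\big(2e^T\mathsf d(\phi)-\mathsf E\bar\phi^2\big),\qquad e\in\mathbb R^d. \tag{5}$$
*It is non-degenerate if and only if* (b3) *holds.*

*Proof.* If $\phi$ satisfies the first condition in (4), then
$$\int\phi(x,y)\,\nu_m(dy)=n\int\bar\phi(x,y)\,\nu_m(dy),\qquad m\le M. \tag{6}$$
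Indeed, $\nu_m$ is a mixture of the measures $\delta_w\otimes F_p^{\otimes(n-1)}$. A permutation that puts an integrated variable in the first position contributes zero. The remaining permutations form a fraction $1/n$, and each contributes the left-hand side.

By (a1), $\dot F_k$ has a square integrable density with respect to $F_k$. Since $F_k\otimes\nu_k\le\mathsf P$, identity (6) gives $|\mathsf d(\phi)|^2\le C\,\mathsf E\bar\phi^2$ on $\Psi$. By the Riesz theorem, $\mathsf d(\phi)=\mathsf E[\psi^*\bar\phi]$ for a vector $\psi^*$ whose entries lie in the $L_2(\mathsf P)$-closure of $\{\bar\phi:\phi\in\Psi\}$. Then $I:=\mathsf E[\psi^*\psi^{*T}]$ satisfies (5).

If $e^T\dot F_k\in V$ for all $k$, then $e^T\mathsf d=0$ on $\Psi$, and so $e^TIe=0$. Otherwise, for some $k$, there is a bounded function $g$ that annihilates $V$ but not $e^T\dot F_k$. Then $\phi=g(x)v_k(y)$ belongs to $\Psi$ and $e^T\mathsf d(\phi)\ne0$. Scaling $\phi$ in (5) gives $e^TIe>0$. □

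*Remark 3.3.* Let $n=K=1$, let $W$ take $M$ values, and let all the concentrations be positive. Under (b1), $\Psi$ consists of the functions $g(x)v_1(w)$ with $g$ annihilating $V$. Taking densities with respect to $\bar F$, we obtain from (5)
$$e^TIe=\min_{f\in V}\int\frac{(e^T\dot f_1-f)^2}{R}\,d\bar F,\qquad R:=\sum_mf_m\int v_1^2\,d\nu_m.$$
So the information is the squared distance from the derivative of the parametric component to the span of the components. The weight $R$ is the counterpart of formula (14) in [4].

### 3.2. The lower bound

By a loss we mean a bounded continuous function $\mathsf L\colon\mathbb R^d\to[0,\infty)$ whose sublevel sets are convex and symmetric about the origin.

**Theorem 3.4.** *Let* (b1) *hold. For every sequence of estimators $T_N$, every loss $\mathsf L$, and all $\delta,\eta>0$,*
$$\liminf_{N\to\infty}\sup_{\omega'\in\mathfrak U_\delta}\mathsf E_{\omega'}\mathsf L\big(\sqrt N(T_N-\vartheta')\big)\ge\int\mathsf L\,d\mathcal N\big(0,(I+\eta\mathbb I)^{-1}\big). \tag{7}$$
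*If* (b3) *holds, one may take $\eta=0$. If* (b3) *fails, no estimator is $\sqrt N$-consistent uniformly on a neighborhood of $\omega$.*

*Proof. A nearby point with large supports.* Keep $\vartheta$ and put
$$F_m^\varepsilon:=(1-\varepsilon)F_m+\varepsilon\bar F\quad(m>K),\qquad G^\varepsilon:=(1-\varepsilon)G+\varepsilon\,G_W\otimes\operatorname{Unif}(\Delta).$$
Objects at this point $\omega^\varepsilon$ carry the superscript $\varepsilon$. For small $\varepsilon$ its components still span $V$. Since $F_m\le M\bar F$,
$$(1-\varepsilon)^{n+1}\mathsf P\le\mathsf P^\varepsilon,\qquad c\varepsilon\Lambda\le\mathsf P^\varepsilon\le C\Lambda,\qquad |\nu_m^\varepsilon-\nu_m|\le C\varepsilon\,G_W\otimes\bar F^{\otimes(n-1)}. \tag{8}$$

*The efficient score.* Consider the submodels in which $\vartheta$ is replaced by $t$, while $G^\varepsilon$ and each $F_m^\varepsilon$, $m>K$, are multiplied by factors $1+(t-\vartheta)^Tb$. Here each $b$ is bounded and centered for the corresponding measure. These submodels are differentiable in quadratic mean if $p$ and the component labels are observed. Hence they are so for $Z$, and the scores are the conditional expectations of the complete-data scores [20, Section 25.5].

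Let $\psi^\varepsilon$ be the score for $\vartheta$ minus its projection on the closed span of the nuisance scores. Let $I^\varepsilon$ be its covariance matrix. This matrix is bounded uniformly in $\varepsilon$ by the complete-data information.

Fix a unit vector $e$ and put $\psi:=e^T\psi^\varepsilon$. This function is symmetric in $\xi_1,\dots,\xi_n$, and $\|\psi\|_{L_2(\Lambda)}\le C\varepsilon^{-1/2}$ by (8). Pairing it with the score for $\vartheta$ gives
$$e^TI^\varepsilon e=n\sum_k\iint\psi\,d(e^T\dot F_k)\,d\nu_k^\varepsilon. \tag{9}$$

Orthogonality to the scores for $G$ gives $\int\psi(w,\cdot)\,d(F_p^\varepsilon)^{\otimes n}=0$ for $G^\varepsilon$-almost all $(w,p)$. This integral is a homogeneous polynomial in $p$, so its coefficients vanish for almost all $w$. By symmetry,
$$\int\psi(w,\cdot)\,d(F_{m_1}\otimes\dots\otimes F_{m_n})=0\qquad\text{for all }m_1,\dots,m_n. \tag{10}$$
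For $m>K$, orthogonality to the scores for $F_m$ shows that $\int\psi(x,y)\nu_m^\varepsilon(dy)$ is constant $F_m^\varepsilon$-almost everywhere, and hence $\bar F$-almost everywhere. By (10) the constant is zero.

*Return to $\omega$.* Define commuting bounded projections in $L_2(\Lambda)$ by
$$A_ig:=\sum_{m=1}^Mu_m(x_i)\int g\,F_m(dx_i),\qquad i=1,\dots,n.$$
For $J\subset\{1,\dots,n\}$ put $\psi_J:=\prod_{i\in J}(1-A_i)\prod_{i\notin J}A_i\,\psi$. Then $\psi=\sum_J\psi_J$, and $\psi_\varnothing=0$ by (10). The function
$$\phi_0:=n\sum_{J\ni1}\psi_J/|J|$$
therefore satisfies $\bar\phi_0=\psi$ and the first condition in (4).

For $m>K$, identity (6) gives
$$g_m:=\int\phi_0\,d\nu_m=n\int\psi\,d(\nu_m-\nu_m^\varepsilon),$$
so $\|g_m\|_{L_2(\bar F)}\le C\sqrt\varepsilon$ by (8). Put $\phi:=\phi_0-\sum_{m>K}g_m(x)v_m(y)$. Then $\phi\in\Psi$ and $\mathsf d(\phi)=\mathsf d(\phi_0)=n\,\mathsf d(\psi)$. By (8) and (9),
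$$e^T\mathsf d(\phi)=e^TI^\varepsilon e+O(\sqrt\varepsilon),\qquad \mathsf E\bar\phi^2\le e^TI^\varepsilon e+O(\sqrt\varepsilon),$$
uniformly in $e$. Now (5) implies $I^\varepsilon\le I+C\sqrt\varepsilon\,\mathbb I$.

*Conclusion.* Choose $\varepsilon$ small, and choose a submodel whose score is close to $\psi^\varepsilon$. For $t$ near $\vartheta$ it lies in $\mathfrak U_\delta$, and its information is at most $I+\eta\mathbb I/2$. Add to each group an independent observation from $\mathcal N(t,2\eta^{-1}\mathbb I)$. The information is then non-degenerate and at most $I+\eta\mathbb I$. The local asymptotic minimax theorem [20, Theorem 8.11] and Anderson's inequality give (7).

The last two assertions follow as $\eta\to0$. If $I$ is degenerate, use $\mathsf L(x)=\min(1,|x|/R)$ with arbitrarily large $R$. □

### 3.3. The adaptive estimator

Define vectors in $\ell_2$, of norm at most one, by
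$$\chi(x):=\big(2^{-l}\mathbb 1_{\mathfrak A_l}(x)\big)_{l\ge1},\qquad \kappa(y):=\big(2^{-l}\mathbb 1_{\mathfrak B_l}(y)\big)_{l\ge1}.$$
Put $\mathbf f_m:=\int\chi\,dF_m$, $\mathbf f_k(t):=\int\chi\,dF_k(t)$ and $\mathbf n_m:=\int\kappa\,d\nu_m$. These embeddings of signed measures are injective.

Let $\mathcal H$ be the Hilbert space of Hilbert–Schmidt matrices on $\ell_2$. Let $T(Z)\in\mathcal H$ be the average of $\chi(\xi_1)\kappa(Y)^T$ over the permutations of $\xi_1,\dots,\xi_n$. By (3),
$$S:=\mathsf ET(Z)=\sum_{m=1}^M\mathbf f_m\mathbf n_m^T,$$
and this matrix has rank $M$ under (b1). Put $\hat S:=N^{-1}\sum_jT(Z_j)$. All the projections in the following three steps are orthogonal.

*Pilot estimator.* Let $\hat M$ be the number of singular values of $\hat S$ that exceed $N^{-1/4}$. Let $\hat\Pi_0$ be the projection whose kernel is spanned by the corresponding left singular vectors. Let $\tilde\vartheta_N$ minimize $\sum_k\|\hat\Pi_0\mathbf f_k(t)\|^2$ over $\Theta$.

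*Estimating functions.* Let $\hat R$ be the projection whose kernel is spanned by $\mathbf f_1(\tilde\vartheta_N),\dots,\mathbf f_K(\tilde\vartheta_N)$. Let $\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_K$ be the dual basis of that kernel. Take the $\hat M-K$ leading pairs of singular vectors of $\hat R\hat S$. Let $\hat\Pi$ be the projection whose kernel is spanned by the left vectors and the $\mathbf f_k(\tilde\vartheta_N)$. Let $\hat\Pi'$ be the projection whose kernel is spanned by the right vectors. Put
$$\hat\rho(Z):=\hat\Pi T(Z)\hat\Pi',\qquad \hat\Sigma:=\frac1N\sum_j\hat\rho(Z_j)\otimes\hat\rho(Z_j),\qquad \hat De:=\sum_k\hat\Pi\big(\dot{\mathbf f}_k(\tilde\vartheta_N)e\big)\hat{\mathbf u}_k^T\hat S\hat\Pi'.$$
Here $\hat\Sigma$ acts in $\mathcal H$, and $\hat D$ maps $\mathbb R^d$ to $\mathcal H$.

*Correction.* With $\lambda:=N^{-1/8}$ and $\hat I_N:=\hat D^*(\hat\Sigma+\lambda)^{-1}\hat D$, put
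$$\check\vartheta_N:=\tilde\vartheta_N+\hat I_N^{-1}\hat D^*(\hat\Sigma+\lambda)^{-1}\big(\hat\Pi\hat S\hat\Pi'\big). \tag{11}$$
If some step is undefined, $\check\vartheta_N$ is given a fixed value.

**Theorem 3.5.** *Let* (b1)–(b3) *hold at $\omega$. Then*

(i) *under $\omega$, $\sqrt N(\check\vartheta_N-\vartheta)$ converges weakly to $\mathcal N(0,I^{-1})$, and $\hat I_N\to I$ in probability;*

(ii) *for every loss $\mathsf L$,*
$$\lim_{\delta\to0}\limsup_{N\to\infty}\sup_{\omega'\in\mathfrak U_\delta}\mathsf E_{\omega'}\mathsf L\big(\sqrt N(\check\vartheta_N-\vartheta')\big)=\int\mathsf L\,d\mathcal N(0,I^{-1}).$$

*Proof.* Let $\Pi$ and $\Pi'$ be the orthogonal projections with kernels $\operatorname{span}(\mathbf f_m:m\le M)$ and $\operatorname{span}(\mathbf n_m:m>K)$. Put
$$\rho(Z):=\Pi T(Z)\Pi',\qquad \Sigma:=\mathsf E[\rho\otimes\rho],\qquad De:=\sum_k\Pi(\dot{\mathbf f}_ke)\mathbf n_k^T\Pi'.$$
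Then $\mathsf E\rho=0$ and $\|\rho\|\le1$.

*The estimating functions exhaust $\Psi$.* For $B\in\mathcal H$, the function $\phi_B(x,y):=\chi(x)^T\Pi B\Pi'\kappa(y)$ belongs to $\Psi$. It satisfies $\bar\phi_B=\langle B,\rho\rangle$ and $e^T\mathsf d(\phi_B)=\langle B,De\rangle$.

Put $A'\phi:=\sum_{m>K}v_m(y)\int\phi\,d\nu_m$. With $A_1$ as in the previous proof, $(1-A_1)(1-A')$ is a bounded projection of $L_2(\Lambda)$ onto $\Psi$. It maps a product of two simple functions to a product of simple functions that annihilate, respectively, all the $F_m$ and the $\nu_m$ with $m>K$. Such a product is of the form $\phi_B$. Products of simple functions span a dense subspace of $L_2(\Lambda)$, so the $\phi_B$ are dense in $\Psi$. Consequently, as $s\downarrow0$,
$$e^TD^*(\Sigma+s)^{-1}De=\sup_{B}\big(2\langle B,De\rangle-\langle B,\Sigma B\rangle-s\|B\|^2\big)\ \uparrow\ e^TIe. \tag{12}$$

From now on the sample is drawn from $\omega_N$, where $\omega_N\to\omega$ is an arbitrary sequence with first components $\vartheta_N$. The objects $S,\Pi,\Pi',\rho,\Sigma,D$ are taken at $\omega_N$. By (b1) and (a2), they converge in norm to their values at $\omega$.

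*The pilot estimator.* We have $\hat S-S=O_p(N^{-1/2})$, and the $M$ nonzero singular values of $S$ stay away from zero. Hence $\hat M=M$ with probability tending to one. The perturbation bound for singular subspaces gives $\hat\Pi_0-\Pi=O_p(N^{-1/2})$.

The pilot criterion thus converges uniformly, in probability, to a continuous function. By (b2) this function vanishes only at $\vartheta$, so $\tilde\vartheta_N\to\vartheta$ in probability. By (b3), the map $e\mapsto(\Pi\dot{\mathbf f}_ke)_{k\le K}$ is injective at $\omega$. Therefore, with probability tending to one,
$$c|\tilde\vartheta_N-\vartheta_N|^2\le\sum_k\big\|\hat\Pi_0\big(\mathbf f_k(\tilde\vartheta_N)-\mathbf f_k(\vartheta_N)\big)\big\|^2\le4\sum_k\|\hat\Pi_0\mathbf f_k(\vartheta_N)\|^2=O_p(N^{-1}).$$

Let $R$ be the orthogonal projection with kernel $\operatorname{span}(\mathbf f_k:k\le K)$. The matrix $RS=\sum_{m>K}R\mathbf f_m\mathbf n_m^T$ has rank $M-K$, and so has its limit. It follows in the same way that $\hat\Pi-\Pi$ and $\hat\Pi'-\Pi'$ are $O_p(N^{-1/2})$. Hence so is $\hat\Sigma-\Sigma$. The dual basis $\mathbf u_k$ of $\mathbf f_1,\dots,\mathbf f_K$ satisfies $\mathbf u_k^TS\Pi'=\mathbf n_k^T\Pi'$, so $\hat D-D=O_p(N^{-1/2})$ as well.

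*Expansion of the estimating function.* First,
$$\hat\Pi(\hat S-S)\hat\Pi'=N^{-1}\sum_j\rho(Z_j)+O_p(N^{-1}).$$
Next, $\hat\Pi S\hat\Pi'=\sum_m(\hat\Pi\mathbf f_m)(\hat\Pi'\mathbf n_m)^T$. For $m>K$, both factors are $O_p(N^{-1/2})$. For $k\le K$, we have $\hat\Pi\mathbf f_k(\tilde\vartheta_N)=0$, and (a2) gives
$$\hat\Pi\mathbf f_k(\vartheta_N)=\hat\Pi\dot{\mathbf f}_k(\tilde\vartheta_N)(\vartheta_N-\tilde\vartheta_N)+O_p(N^{-1}).$$
Thus
$$\hat\Pi\hat S\hat\Pi'=\frac1N\sum_j\rho(Z_j)+\hat D(\vartheta_N-\tilde\vartheta_N)+O_p(N^{-1}). \tag{13}$$

*The weights.* Put $I_N:=D^*(\Sigma+\lambda)^{-1}D$. For each fixed $s>0$, eventually $I_N\ge D^*(\Sigma+s)^{-1}D$, and the right-hand side converges to its value at $\omega$. By (12),
$$I_N\ge I-o(1)\,\mathbb I. \tag{14}$$
The resolvent identity gives
$$(\hat\Sigma+\lambda)^{-1}\hat D-(\Sigma+\lambda)^{-1}D=O_p(\lambda^{-2}N^{-1/2}),$$
whence $\hat I_N-I_N=O_p(N^{-1/4})$. Put $H_N:=I_N^{-1}D^*(\Sigma+\lambda)^{-1}$. Then $\|H_N\|=O(N^{1/8})$ and
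$$\hat I_N^{-1}\hat D^*(\hat\Sigma+\lambda)^{-1}-H_N=O_p(N^{-1/8}).$$
Substituting (13) into (11), we obtain
$$\sqrt N(\check\vartheta_N-\vartheta_N)=\frac1{\sqrt N}\sum_jH_N\rho(Z_j)+o_p(1).$$

*The limit.* The summands are centered and bounded by $CN^{1/8}$, so the Lindeberg condition holds. Their covariance matrix is $H_N\Sigma H_N^*\le I_N^{-1}$. By (14), every subsequence has a further subsequence along which the limit is centered normal with covariance at most $I^{-1}$. Since $\omega_N\to\omega$ was arbitrary, Anderson's inequality gives the upper bound in (ii). Theorem 3.4 gives equality.

Finally let $\omega_N=\omega$. Then $I_N\to I$ by (12). If $\tau_e$ is the spectral measure of $\Sigma$ at the vector $De$, then (12) says that $\tau_e\{0\}=0$ and $\int s^{-1}\tau_e(ds)=e^TIe$. By monotone convergence, $\int s(s+\lambda)^{-2}\tau_e(ds)\to e^TIe$. Hence $H_N\Sigma H_N^*\to I^{-1}$, which proves (i). □

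## 4. Uniform estimation of normal components

Conditions (b1)–(b3) can fail, for instance when an unspecified component imitates the parametric family. We now drop them and determine what can be guaranteed against all choices of the unspecified components.

Let $\mathfrak X=\mathbb R^q$, $M\ge2$ and $n\ge2$. No covariate is observed. For $t=(a,b)$, let $\Phi_t$ be the normal law with mean $a$ and positive definite covariance matrix $b$. Fix a compact set $\mathcal T$ of such pairs with non-empty interior, and put
$$\ell(t,t'):=|a-a'|^2+\|b-b'\|.$$
Let $\mathcal M(\gamma)$ be the class of all models (1) in which

(i) $F_k=\Phi_{t_k}$ with $t_k\in\mathcal T$ for $k\le K$;

(ii) $F_{K+1},\dots,F_M$ are arbitrary probability measures;

(iii) $p_1,\dots,p_N$ are non-random and $\Gamma_N\ge\gamma\mathbb I$.

Since the labels cannot be identified, an estimator is now a finite list $\mathcal L\subset\mathcal T$. Put $\ell(\mathcal L,t):=\min_{t'\in\mathcal L}\ell(t',t)$.

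Let $\mathbb H$ be the space of square integrable complex functions on $\{u\in\mathbb R^q:|u|=1\}\times[-1,1]$ with the uniform probability measure, regarded as a real Hilbert space. In this section $\chi(x)\in\mathbb H$ is the unit vector $(u,s)\mapsto e^{isu^Tx}$, and $[F]:=\int\chi\,dF$.

### 4.1. Linear independence of normal laws

**Lemma 4.1.** *For all $t_0,\dots,t_L\in\mathcal T$ and all real $w_0,\dots,w_L$,*
$$\Big\|\sum_{l=0}^Lw_l[\Phi_{t_l}]\Big\|\ge c\,|w_0|\prod_{l=1}^L\ell(t_0,t_l),$$
*where $c>0$ depends only on $L$ and $\mathcal T$.*

*Proof.* Let $\mathcal E_L(R)$ be the set of entire functions
$$h(z)=\sum_{l=0}^Lw_l\exp(a_lz+b_lz^2/2)$$
with real parameters and $|a_l|,|b_l|\le R$. Put $|h|_J:=\max_{k\le J}|h^{(k)}(0)|$. Multiplication by $\exp(az+bz^2/2)$ with bounded $a,b$ changes this seminorm by at most a constant factor.

*Finitely many derivatives control $h$.* There are $J\ge2L$ and $r>0$ such that
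$$\sup_{|z|\le r}|h(z)|\le C|h|_J,\qquad h\in\mathcal E_L(1). \tag{15}$$
Indeed, the derivatives $h^{(k)}(0)$ are polynomials in $y=(w_l,a_l,b_l)_l$. By Hilbert's basis theorem, their ideal is generated by those with $k\le J$, for some $J$. Let $\mathcal I$ be the ideal that they generate in the Noetherian local ring of holomorphic germs in $(y,z)$ at a point $(y_0,0)$. Then $h\in\mathcal I+(z^k)$ for every $k$, so $h\in\mathcal I$ by Krull's intersection theorem. This gives $|h(z)|\le C|h|_J$ near $(y_0,0)$. Homogeneity in $w$ and compactness yield (15).

*Limits of sequences.* Take nonzero functions $h_j\in\mathcal E_L(R)$. Pass to a subsequence along which all the pairs $(a_l,b_l)$ converge. Collect the terms that have the same limiting exponent $Q_g(z)$, so that $h_j=\sum_gh_{j,g}$. Put $s_j:=\max_g|h_{j,g}|_J$.

We can write $h_{j,g}(z)e^{-Q_g(z)}=\tilde h(\delta_jz)$ with $\tilde h\in\mathcal E_L(1)$ and $\delta_j\downarrow0$. Here $|\tilde h|_J\le C\delta_j^{-J}s_j$. In particular $s_j>0$ by (15). By (15) and Cauchy's estimates, the Taylor remainder of $\tilde h(\delta_jz)$ after order $J$ is $O(\delta_js_j)$ on compact sets. Along a further subsequence, therefore,
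$$h_j/s_j\to h_\infty=\sum_gP_ge^{Q_g} \tag{16}$$
locally uniformly in $\mathbb C$, where the $P_g$ are real polynomials, not all zero. Comparing the growth of the terms as $z\to+\infty$ shows that $h_\infty\not\equiv0$.

*The limit satisfies $|h_\infty|_{2L}>0$.* The function $h_j(z)e^{(R+1)z^2/2}/s_j$ is the moment generating function of a linear combination $f_j$ of $L+1$ normal densities. When the variances are distinct, such a combination has at most $2L$ real zeros [13]. Hence there is a polynomial $\pi_j$ of degree at most $2L$, with a unit vector of coefficients, such that $\pi_jf_j\ge0$. By approximation, this remains true when some variances coincide.

Along a subsequence, $\pi_j\to\pi\neq0$. By (16), all the moments of $f_j$ converge to those of a nonzero finite combination $f$ of derivatives of normal densities. Thus $\int\pi P^2f\ge0$ for every real polynomial $P$.

If $|h_\infty|_{2L}=0$, then $\int\pi f=0$. The Cauchy–Schwarz inequality for this non-negative form gives $\int\pi Pf=0$ for every $P$. Since $\pi f$ has Gaussian tails, it vanishes identically, which is a contradiction.

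We obtain two inequalities, uniform on $\mathcal E_L(R)$:
$$\int_{-1}^1|h(is)|^2ds\ge c|h|_{2L}^2,\qquad |h|_{2L}\ge c_\eta|h^\circ|_{2L}. \tag{17}$$
In the second one, $h^\circ$ is any subsum of $h$ whose pairs $(a_l,b_l)$ are at distance at least $\eta$ from all the remaining pairs. For $h\equiv0$ both inequalities are trivial. A sequence of nonzero functions violating either of them would contradict (16) and $|h_\infty|_{2L}>0$. For the second, note that $h_j^\circ$ is a sum of whole groups $h_{j,g}$, so $|h_j^\circ|_{2L}\le(L+1)s_j$.

*Induction.* Put $\ell_l:=(a_l-a_0)^2+|b_l-b_0|$. We claim that
$$|h|_{2L}\ge c|w_0|\,\ell_1\cdots\ell_L,\qquad h\in\mathcal E_L(R). \tag{18}$$
The case $L=0$ is trivial. For $L\ge1$, we may assume that $a_0=b_0=0$ and $\delta^2:=\max_l\ell_l>0$. Write $h(z)=\tilde h(\delta z)$ with $\tilde h\in\mathcal E_L(1)$. Since $\delta$ is bounded, $|h|_{2L}\ge c\delta^{2L}|\tilde h|_{2L}$.

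The $L+1$ numbers $\ell_l/\delta^2\in[0,1]$ include $0$ and $1$, so they leave a gap of length at least $1/L$. Let $h^\circ$ consist of the terms of $\tilde h$ below this gap. It has at most $L$ terms, including the one with index $0$. Its pairs are separated from the remaining ones by a constant depending only on $L$. By (17) and the induction hypothesis,
$$|\tilde h|_{2L}\ge c|h^\circ|_{2L}\ge c|w_0|\prod_{l=1}^L(\ell_l/\delta^2),$$
because the added factors are at most one. This proves (18).

*Several dimensions.* Let $u$ be uniform on the unit sphere. By compactness, the probability that $|u^TBu|\le\varepsilon\|B\|$ tends to zero with $\varepsilon$, uniformly over nonzero symmetric matrices $B$. Apply this to $(a_l-a_0)(a_l-a_0)^T$ and $b_l-b_0$. With probability at least $1/2$,
$$\big(u^T(a_l-a_0)\big)^2+|u^T(b_l-b_0)u|\ge c\,\ell(t_0,t_l)\qquad\text{for all }l.$$
For such $u$, apply (17) and (18) to the projected laws, and integrate over $u$. □

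### 4.2. The list estimator

**Theorem 4.2.** *Let $\gamma>0$ and $0<\alpha<1$. For all $n\ge2$ and all $N$, there is an estimator $\mathcal L$ consisting of at most $M$ points such that, for every model in $\mathcal M(\gamma)$,*
$$\mathsf P\Big\{\max_{k\le K}\ell(\mathcal L,t_k)\le Cr_{n,N}\Big\}\ge1-\alpha.$$
*Here $r_{n,N}$ is given by* (2)*, and $C$ depends only on $M,\mathcal T,\gamma,\alpha$.*

*Proof. Decomposition of the statistic.* Consider the self-adjoint operator
$$\hat S:=\frac1{Nn(n-1)}\sum_{j}\sum_{i\ne i'}\chi(\xi_{ji})\otimes\chi(\xi_{ji'})$$
in $\mathbb H$. Put $\zeta_{ji}:=\chi(\xi_{ji})-[F_{p_j}]$, so that $\mathsf E\zeta_{ji}=0$ and $\mathsf E\|\zeta_{ji}\|^2\le1$. Define operators from $\mathbb R^M$ to $\mathbb H$ by
$$A:=([F_1],\dots,[F_M])\,\Gamma_N^{1/2},\qquad U:=\frac1{nN}\sum_{j,i}\zeta_{ji}\,p_j^T\Gamma_N^{-1/2},\qquad B:=A+U.$$
Expansion of $\hat S$ gives
$$\hat S-BB^*=\frac1{Nn(n-1)}\sum_j\sum_{i\ne i'}\zeta_{ji}\otimes\zeta_{ji'}-UU^*.$$
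The mean squared Hilbert–Schmidt norm of $U$ is at most $M/(nN)$. That of the first term on the right is at most $2/(Nn(n-1))$. So, for a suitable $\tau=\tau(M,\alpha)$, with probability at least $1-\alpha$,
$$\|U\|<\epsilon_1:=\frac{\tau}{\sqrt{nN}},\qquad \|\hat S-BB^*\|\le\epsilon_2:=\frac\tau{n\sqrt N}. \tag{19}$$

*A confidence set.* Let $\hat\lambda_1\ge\dots\ge\hat\lambda_M\ge0$ be the largest eigenvalues of $\hat S$, counting zeros. Let $Q_l$ be the orthogonal projection whose kernel is spanned by the first $l$ eigenvectors. Put $\sigma:=(\hat\lambda_M+\epsilon_2)^{1/2}$. Let $\mathcal C$ be the set of all $t\in\mathcal T$ with
$$\sqrt\gamma\,\|Q_{M-1}[\Phi_t]\|<\sigma+\epsilon_1,\qquad \sqrt\gamma\,\|Q_M[\Phi_t]\|<3\epsilon_2/\sigma+\epsilon_1. \tag{20}$$

Assume (19). Then $\|Q_{M-1}B\|^2\le\sigma^2$. Since $BB^*$ is non-negative and has rank at most $M$, Weyl's inequality gives $\|Q_M\hat S\|\le\epsilon_2$. Hence $\|Q_MBB^*\|\le2\epsilon_2$. If $s$ is the $M$th singular value of $B$, it follows that
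$$\|Q_MB\|^2\le2\epsilon_2,\qquad s\|Q_MB\|\le2\epsilon_2.$$
Weyl's inequality also gives $\sigma^2\le s^2+2\epsilon_2$. Therefore $\sigma^2\|Q_MB\|^2\le8\epsilon_2^2$.

For each $k\le K$, we have $[\Phi_{t_k}]=Av=Bv-Uv$, where $v$ is the $k$th column of $\Gamma_N^{-1/2}$ and $|v|\le\gamma^{-1/2}$. Thus $t_k\in\mathcal C$.

*The confidence set has at most $M$ clusters.* Suppose that $\mathcal C$ contains $M+1$ points at pairwise $\ell$-distances greater than $\delta$. Some combination of the corresponding vectors $[\Phi_t]$, with largest coefficient of modulus one, is orthogonal to the first $M$ eigenvectors. It is therefore fixed by $Q_M$. Similarly, a combination of $M$ of these vectors is fixed by $Q_{M-1}$. Lemma 4.1 and (20) give
$$c\delta^M\le\epsilon_2/\sigma+\epsilon_1,\qquad c\delta^{M-1}\le\sigma+\epsilon_1.$$
The number $\delta$ is bounded because $\mathcal T$ is compact. So either $\delta^M\le C\epsilon_1$, or $\epsilon_1$ can be absorbed into both left-hand sides. In the second case, multiplication gives $\delta^{2M-1}\le C\epsilon_2$. In both cases $\delta\le C_0r_{n,N}$.

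Take $\delta:=2C_0r_{n,N}$. Run through a fixed dense sequence in $\mathcal T$. Add a point to $\mathcal L$ if it lies in $\mathcal C$ and is farther than $\delta$ from the points already chosen. At most $M$ points are chosen. Since $\mathcal C$ is relatively open, $\ell(\mathcal L,t)\le\delta$ for every $t\in\mathcal C$. □

### 4.3. Optimality

**Theorem 4.3.** *There are $\gamma_0,c>0$ and $N_0$, depending only on $M$ and $\mathcal T$, with the following property. For all $n\ge2$, $N\ge N_0$ and every estimator $\mathcal L$ consisting of at most $M$ points,*
$$\sup_{\mathcal M(\gamma_0)}\mathsf P\{\ell(\mathcal L,t_1)>c\,r_{n,N}\}\ge\frac1{4M}.$$
*If $\mathcal L$ has at most $M-1$ points, the same holds with $c$ in place of $c\,r_{n,N}$. Both assertions remain true if all $M$ components are required to be normal with parameters in $\mathcal T$.*

*Proof. Two models.* Fix an interior point $(a,b)$ of $\mathcal T$. Let $\varphi_s$ be the density of $\mathcal N(a,(1-s)b)$ for $0\le s\le s_0$, where $s_0\le1/2$ is so small that these parameters lie in $\mathcal T$. Then $\varphi_s\le C\varphi_0$. The derivatives of $\varphi_s$ in $s$, of any fixed order, are bounded in the norm $\|f\|_*^2:=\int f^2/\varphi_0$.

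Give the point $i/(2M-1)$ the mass $\binom{2M-1}i2^{2-2M}$, for $i=0,\dots,2M-1$. The odd indices define a probability measure $\beta$, and the even ones define $\beta'$. Each has $M$ atoms, and their moments agree up to order $2M-2$. They therefore have the same orthonormal polynomials $\pi_0=1,\pi_1,\dots,\pi_{M-1}$.

Let $0<\delta\le s_0$. In the first model, the components are $\varphi_{\delta s}$, where $s$ runs through the atoms of $\beta$. Their concentrations in a group are
$$\beta\{s\}\Big(1+\eta\sum_{l=1}^{M-1}\theta_l\pi_l(s)\Big).$$
Here $\eta>0$ is a small constant. The $\theta_l$ are independent and uniform on $\{-1,0,1\}$, and they are drawn anew for each group. The second model is defined in the same way from $\beta'$.

The vectors $(\beta\{s\}\pi_l(s))_s$, $0\le l<M$, form a basis of $\mathbb R^M$, and the same holds for $\beta'$. So $\mathsf E[pp^T]$ is non-degenerate in both models. For suitable $\gamma_0$ and $N_0$, the event $\Gamma_N\ge\gamma_0\mathbb I$ has probability at least $7/8$ when $N\ge N_0$.

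*The distance between the models.* Put $u_l:=\int\pi_l(s)\varphi_{\delta s}\,\beta(ds)$, and define $u_l'$ from $\beta'$. Orthogonality, the equality of moments and Taylor's formula give
$$\|u_l\|_*+\|u_l'\|_*\le C\delta^l,\qquad \|u_l-u_l'\|_*\le C\delta^{2M-1-l}. \tag{21}$$
Given $\theta$, an observation in the first model has density $u_0+\eta\sum_{l\ge1}\theta_lu_l$.

Replace $u_l$ by $u_l'$ successively for $l=0,1,\dots,M-1$. We have $u_0'\ge\beta'\{0\}\varphi_0$ and $|u_l|,|u_l'|\le C\varphi_0$. So, for small $\eta$, every function obtained from the first replacement onwards is a probability density bounded below by $c\varphi_0$.

Let $H_l$ be the Hellinger distance between the laws of one group before and after replacement $l$. Conditioning on $\theta$ and using the convexity of the squared distance, we get from (21)
$$H_l^2\le Cn\delta^{4M-2-2l}.$$
This is always at most $Cn\delta^{2M}$. It is also at most $Cn^2\delta^{4M-2}$ if $n\delta^{2l}\ge1$.

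Suppose that $n\delta^{2l}<1$, so that $l\ge1$. Condition on all the $\theta$'s except $\theta_l$. Let $f$ be the density corresponding to $\theta_l=0$, and put $g:=\eta u_l/f$ and $g':=\eta u_l'/f$. Both functions are centered under $f$. Before the replacement, the density of the group with respect to $f^{\otimes n}$ is
$$\frac13\Big(1+\prod_i(1+g(x_i))+\prod_i(1-g(x_i))\Big)=1+\frac23\sum_{\substack{J\neq\varnothing\\|J|\text{ even}}}\ \prod_{i\in J}g(x_i).$$
After the replacement, it is the same expression with $g'$. Both densities are at least $1/3$, and terms with different sets $J$ are orthogonal. By (21), the conditional squared distance is at most
$$C\sum_{k\ge2}\binom nkk^2(C\delta^l)^{2k-2}\delta^{4M-2-2l}\le Cn^2\delta^{4M-2}.$$
By convexity, the same bound holds for $H_l^2$.

Consequently, the squared Hellinger distance between the laws of the two full samples is at most
$$CN\min\big(n\delta^{2M},\,n^2\delta^{4M-2}\big).$$
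For $\delta=c_1r_{n,N}$ with small $c_1$, their total variation distance is at most $1/4$.

*Conclusion.* The $2M$ covariance matrices involved are separated by at least $\|b\|\delta/(2M-1)$. For small $c$, a list of $M$ points cannot be within $cr_{n,N}$ of all the components of both models.

Suppose that the supremum in the theorem is less than $1/(4M)$. Given concentrations with $\Gamma_N\ge\gamma_0\mathbb I$, every relabeling of either model belongs to $\mathcal M(\gamma_0)$. So in each model, the list is within $cr_{n,N}$ of all $M$ components with probability greater than $1-1/4-1/8=5/8$. These two events are disjoint, which contradicts the bound on total variation.

For lists of $M-1$ points, take the components of the first model with $\delta=s_0$, and fix admissible concentrations. At least one component is always missed by a constant distance. Some component is therefore missed with probability at least $1/M$, and we give it the label $1$. □

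## 5. Concluding remarks

In a partly parametric mixture, knowledge of the concentrations can be replaced by a second observation in each group or by an imperfect covariate. Under (a1), (a2), (b1) and (b2), condition (b3) is necessary and sufficient for locally uniform $\sqrt N$-consistent estimation, and when it holds the estimator (11) is efficient. For normal components with a Gram matrix bounded below, leaving the other components unspecified does not change the order of the minimax error of a list of $M$ candidates.

Theorem 4.3 concerns the joint loss $\ell$, and its proof varies the covariances. It does not settle the rate for the means alone, or for submodels with a common covariance. The constant in Lemma 4.1 is not explicit. We have not studied the small-sample behavior of (11) numerically.
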